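\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Viscosity selection with a variable parameter]{Sharp viscosity selection
results for the regularized Newton dynamic with a measurable
Levenberg--Marquardt parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Hi$ be a real Hilbert space, and let $\Phi:\Hi\to\R\cup\{+\infty\}$ be
closed, convex and proper, with at least one minimizer. We consider the system
\[
v(t)\in\partial\Phi(x(t)),\qquad
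\lambda(t)\dot x(t)+\dot v(t)+v(t)+\e(t)x(t)=0,
\]
where $\e(t)\to0$. For constant $\lambda$, and under a condition linking $\e$
to $\Phi$, Abbas proved weak convergence to the minimizer of minimal norm. We
prove strong convergence, with no further condition on $\Phi$, for parameters
$\lambda(\cdot)$ which are merely measurable and may be given in closed-loop
form. When $\e$ is nonincreasing and not integrable, and $\lambda$ is bounded,
it suffices that $\lambda\ge\theta(\e+\|v+\e x\|)^\gamma$ with $\theta>0$ and
$0\le\gamma<1$. No lower bound on $\lambda$ is needed when $\dot\e/\e\to0$ and
$\limsup\lambda|\dot\e|/\e^2<4$. In infinite dimension both thresholds are
exact: strong convergence can fail at the exponent $1$ and at the constant $4$,
and beyond this constant there are unbounded trajectories.
\end{abstract}

\maketitle

\section{Introduction}

We work in a real Hilbert space $\Hi$, with scalar product $\ip{\cdot}{\cdot}$
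and norm $\|\cdot\|$. The function $\Phi:\Hi\to\R\cup\{+\infty\}$ is closed,
convex and proper, with $C=\argmin\Phi\neq\emptyset$. We normalize it by
$\min\Phi=0$, and we denote by $x^*$ the element of minimal norm of $C$. Our
subject is the system
\begin{subequations}\label{sys}
\begin{align}
&v(t)\in\partial\Phi(x(t)),\label{sys-a}\\
&\lambda(t)\dot x(t)+\dot v(t)+v(t)+\e(t)x(t)=0,\label{sys-b}
\end{align}
\end{subequations}
where the Levenberg--Marquardt parameter $\lambda:\R_+\to\R_+$ is measurable,
and the Tikhonov control $\e:\R_+\to\R_+$ is locally integrable and tends to
zero at infinity.

For $\e=0$, this is the regularized Newton dynamic of Attouch and Svaiter
\cite{AS}, who proved weak convergence of the trajectories for suitable
absolutely continuous $\lambda$. Parameters of bounded variation and closed-loop
parameters were studied in \cite{ARS}. The limit depends on the initial data,
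and the convergence need not be strong \cite{AB}.

Abbas \cite{Ab} added the term $\e(t)x(t)$ in order to select $x^*$. The main
theorem of that paper, \cite[Theorem 3.2]{Ab}, gives $x(t)\rightharpoonup x^*$
weakly and $v(t)\to0$ under four hypotheses: $\lambda$ is a positive constant,
$\Phi(0)<+\infty$, an integrability condition $(\Hi_1)$ taken from \cite{ACz}
links $\e$ to the conjugate of $\Phi$, and
\[
(\Hi_2)\qquad \e\text{ is }C^1\text{ and nonincreasing},\quad
\int_0^{+\infty}\e=+\infty,\quad -k\e^2\le\dot\e\ \text{ for some }k\ge0 .
\]
Strong convergence is obtained there when, in addition, $\nabla\Phi$ is
Lipschitz continuous with a constant smaller than $\lambda$. Two of the
questions raised in \cite[Section 5]{Ab} concern open-loop parameters
$\lambda(t)$, and feedbacks $\lambda(t)=\alpha(\|\dot x(t)\|)$.

Two special choices of $\lambda$ are within reach of other known results.
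\begin{itemize}
\item If $\lambda$ is constant, then $y=x+v/\lambda$ satisfies
$\dot y+(1-\e/\lambda)(y-\mathrm{prox}_{\Phi/\lambda}\,y)+(\e/\lambda)y=0$.
After a change of time, this is a steepest descent with a Tikhonov term, and
strong convergence can be deduced from Cominetti, Peypouquet and Sorin
\cite[Theorem 2]{CPS}. Flows of this kind, with a fixed operator and a time
scaling, have since been studied by Bo\c t, Grad, Meier and Staudigl
\cite{BGMS}, and by Bo\c t and Nguyen \cite{BN}.
\item If $\lambda=\e$ and $\Phi$ is smooth, \eqref{sys} is the continuous
regularized Newton method for ill-posed equations. Its strong convergence is
known, also for monotone operators; see Ramm \cite{Ra}, and Hoang and Ramm
\cite{HR}.
\end{itemize}
A companion system, in which $\e(t)x$ is replaced by a penalty term, was
analyzed by Bo\c t and Csetnek \cite{BC} for absolutely continuous nonincreasing
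$\lambda$, under a condition similar to $(\Hi_1)$.

These results do not cover a general $\lambda(\cdot)$. A change of $\lambda$
modifies the direction of the motion, between that of Newton's method and that of
the steepest descent, and cannot be absorbed into a change of time.

Our main result, Theorem \ref{main}, gives strong convergence to $x^*$ without
any regularity of $\lambda$, and with no further assumption on $\Phi$. It
contains \cite[Theorem 3.2]{Ab}, and dispenses with $(\Hi_1)$, with
$\Phi(0)<+\infty$ and with $-k\e^2\le\dot\e$. If $(\Hi_2)$ is kept, it shows
that for a bounded measurable $\lambda$ every trajectory converges strongly to
$x^*$ as soon as
\begin{equation}\label{three}
\liminf_{t\to+\infty}\lambda(t)>0,\qquad\text{or}\qquad
k\limsup_{t\to+\infty}\lambda(t)<4,\qquad\text{or}\qquad\dim\Hi<+\infty .
\end{equation}
This yields the selection property in the two situations proposed in \cite{Ab}.
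Theorem \ref{sharp} shows that \eqref{three} is optimal. In infinite dimension,
with $\e(t)=1/(kt)$, a parameter which alternates between $4/k$ and small values
can prevent strong convergence. If it may exceed $4/k$, the trajectory can go to
infinity.

Section 2 deals with the notion of solution and with existence. Section 3
contains the main theorem and its application to closed-loop parameters. The
counterexamples are built in Section 4, and Section 5 lists some remaining
questions.

\section{Existence and uniqueness of global solutions}

\subsection{Definition of strong solutions}
As in \cite{AS,Ab}, a \emph{strong global solution} (or \emph{trajectory}) of
\eqref{sys} is a pair of locally absolutely continuous functions
$x,v:[0,+\infty[\to\Hi$ which satisfy \eqref{sys-a} for all $t$, and
\eqref{sys-b} for almost all $t$. Inequalities and limits which involve
$\lambda$ or derivatives are understood outside a null set. A solution of a
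closed-loop system is a trajectory for the measurable function $\lambda(\cdot)$
that it generates.

The subgradient inequality gives
\[
\ip{v(s)}{x(t)-x(s)}\le\Phi(x(t))-\Phi(x(s))\le\ip{v(t)}{x(t)-x(s)} .
\]
It follows that $\Phi(x(\cdot))$ is locally absolutely continuous, and we obtain
the basic relations of \cite{AS}:
\begin{equation}\label{chain}
\frac{d}{dt}\Phi(x)=\ip{v}{\dot x},\qquad \ip{\dot x}{\dot v}\ge0 .
\end{equation}
We shall often assume the following consequence of $(\Hi_2)$:
\[
(\mathcal E)\qquad \e\text{ is positive, nonincreasing and locally absolutely
continuous.}
\]

\subsection{Global existence and uniqueness results}
The asymptotic results below apply to every trajectory. Here are two settings in
which the Cauchy problem is well posed.

\begin{thm}\label{exist}
Let $v_0\in\partial\Phi(x_0)$. System \eqref{sys} has exactly one trajectory
starting from $(x_0,v_0)$ in each of the following cases.
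\begin{enumerate}
\item[i)] $\lambda$ is positive and locally absolutely continuous.
\item[ii)] $\Phi$ is $C^2$, its Hessian is Lipschitz continuous on bounded sets,
$(\mathcal E)$ holds, and $\lambda(t)=a(t)+\alpha(\|\dot x(t)\|)$. Here $a>0$ is
measurable and locally bounded away from zero, and $\alpha:\R_+\to\R_+$ is
continuous and nondecreasing.
\end{enumerate}
\end{thm}

\begin{proof}
Item i) is the existence result of \cite[Section 3]{BC}, with $\Theta=0$,
$\Psi=\frac12\|\cdot\|^2$ and $\beta=\e$.

For ii), the operator $p\mapsto(a(t)+\alpha(\|p\|))p+\nabla^2\Phi(y)p$ is
continuous and $a(t)$-strongly monotone. It therefore takes the value
$-\nabla\Phi(y)-\e(t)y$ at a single point $f(t,y)$, and \eqref{sys} reads
$\dot x=f(t,x)$. Strong monotonicity gives
$a(t)\|f(t,y)\|\le\|\nabla\Phi(y)+\e(t)y\|$ and
\[
a(t)\|f(t,y)-f(t,\tilde y)\|\le
\|\nabla^2\Phi(y)-\nabla^2\Phi(\tilde y)\|\,\|f(t,\tilde y)\|
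+\|\nabla\Phi(y)-\nabla\Phi(\tilde y)\|+\e(t)\|y-\tilde y\| .
\]
In the same way, $f(t,y)$ depends continuously on $(a(t),\e(t))$, so it is
measurable in $t$. The Cauchy--Lipschitz theorem provides a unique maximal
solution, defined on some interval $[0,T[$. By \eqref{chain},
$\frac{d}{dt}\big(\Phi(x)+\frac\e2\|x\|^2\big)\le-a\|\dot x\|^2$. If $T$ were
finite, $\dot x$ would be square integrable, $x$ would have a limit at $T$, and
the solution could be continued.
\end{proof}

\section{Asymptotic analysis and convergence properties}

In this section $(x,v)$ is a trajectory of \eqref{sys}, and
\[
m=\|x^*\|,\qquad m_1=m+1,\qquad h=\|x-x^*\|,\qquad w=v+\e x .
\]

\subsection{Preliminary results}
For $\eta>0$, let $x_\eta$ be the minimizer of $\Phi+\frac\eta2\|\cdot\|^2$. It
is classical that $\|x_\eta\|\le m$, and that $x_\eta\to x^*$ strongly as
$\eta\to0$ (see \cite[Lemma 4]{CPS}). Set
$\mu(\eta)=\frac12(m^2-\|x_\eta\|^2)$ and $\mu(0)=0$. The function $\mu$ is
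nonnegative, bounded, and tends to zero with $\eta$. For all $y\in\Hi$ and
$\eta\ge0$,
\begin{equation}\label{tik}
\Phi(y)+\eta\ip{x^*}{y-x^*}+\frac\eta2\|y-x^*\|^2
=\Phi(y)+\frac\eta2\big(\|y\|^2-m^2\big)\ge-\eta\mu(\eta).
\end{equation}
As in \cite{CPS}, this inequality will be combined with the following form of
Gronwall's lemma.

\begin{lem}\label{gron}
Let $E$ be locally absolutely continuous, with $\dot E\le b(\nu-E)+g$ for large
$t$. Suppose that $b\ge0$ is locally integrable, $\int^{+\infty}b=+\infty$, and
$g$ is integrable. Then $\limsup E\le\limsup\nu$.
\end{lem}

\begin{proof}
If $\nu\le\nu_0$ on $[s,+\infty[$ with $s$ large, then
$E(t)-\nu_0\le(E(s)-\nu_0)e^{-\int_s^tb}+\int_s^t|g|$. Let $t$, and then $s$,
tend to $+\infty$.
\end{proof}

We borrow from \cite{AS,AAS,BC} the function $D=\ip{v}{x-x^*}-\Phi(x)\ge0$. By
\eqref{chain}, $\dot D=\ip{\dot v}{x-x^*}$. Take the scalar product of
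\eqref{sys-b} with $x-x^*$, and apply \eqref{tik} with $y=x$ and $\eta=\e$. This
gives
\begin{equation}\label{anchor}
\lambda\frac{d}{dt}\frac{h^2}{2}+\dot D+D\le\e\Big(\mu(\e)-\frac{h^2}{2}\Big).
\end{equation}
When $\lambda$ cannot be differentiated, \eqref{anchor} does not provide a
Lyapunov function. We then rely on quantities whose definition does not involve
$\lambda$:
\[
P=-\ip{w}{\dot x},\qquad Q=-\ip{w}{\dot v},\qquad
F=\Phi(x)+\frac\e2\|x\|^2,\qquad N=\|w\|+m_1\e .
\]
Estimates of the residual $\|w\|$ are also central in \cite{Ra,HR,BN}.

\begin{lem}\label{energy}
Assume $(\mathcal E)$. Then $F$ and $N$ are nonincreasing, and
\begin{gather}
P\ge\lambda\|\dot x\|^2,\qquad Q\ge\|\dot v\|^2,\qquad
\lambda P+Q=\|w\|^2,\label{PQ}\\
\|v+\e x_\e\|^2+\e^2\|x-x_\e\|^2\le\|w\|^2,\qquad \|v\|\le N,\qquad
\e\|x\|\le N,\label{res}\\
\frac{d}{dt}\frac{\|w\|^2}{2}\le-Q+m|\dot\e|\,\|w\|,\qquad
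P\le|\dot F|,\qquad Q\le N|\dot N|.\label{diss}
\end{gather}
If moreover $\lambda\le\Lambda$ for a constant $\Lambda$, then $N(t)\to0$ and
\begin{equation}\label{L2}
\int_s^{+\infty}\|w\|^2\le\Lambda F(s)+\tfrac12N(s)^2\qquad(s\ge0).
\end{equation}
\end{lem}

\begin{proof}
Since $-w=\lambda\dot x+\dot v$, \eqref{PQ} follows from \eqref{chain}.

We have $-\e x_\e\in\partial\Phi(x_\e)$, so $\ip{v+\e x_\e}{x-x_\e}\ge0$. As
$w=(v+\e x_\e)+\e(x-x_\e)$, this gives \eqref{res}. It also gives
$\ip{w}{x}\ge\ip{w}{x_\e}\ge-m\|w\|$. The first inequality of \eqref{diss} now
follows from
\[
\frac{d}{dt}\frac{\|w\|^2}{2}=-Q-\e P+\dot\e\ip{w}{x}.
\]
It implies $\|w\|\dot N\le-Q$ where $w\ne0$. At almost every point where $w=0$,
we have $Q=0$ and $\dot N=m_1\dot\e\le0$. Thus $\dot N\le0$ and
$Q\le N|\dot N|$. Also $\dot F=-P+\frac12\dot\e\|x\|^2\le-P$.

If $\lambda\le\Lambda$, then $\|w\|^2\le-\Lambda\dot F-N\dot N$, which gives
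\eqref{L2}. Finally $\|w\|$ has the same limit as $N$, and this limit is zero by
\eqref{L2}.
\end{proof}

\subsection{Strong convergence to the minimizer of minimal norm}
We call \emph{Dini modulus} a nondecreasing function
$\omega:\,]0,+\infty[\to\,]0,+\infty[$ such that $\omega(r)/r$ is nonincreasing
and $\int_0^1\omega(r)\,dr/r<+\infty$. Under $(\mathcal E)$ we set
\[
\bar\e(t)=\frac1t\int_0^t\e(s)\,ds,\qquad
\rho(t)=\min\big\{\bar\e(t),\ \e(t)+\|w(t)\|\big\},
\]
with $\bar\e(0)=\e(0)$. Both functions are continuous and positive, and tend to
zero. We can now state the main result.

\begin{thm}\label{main}
Let $\Phi$ be closed, convex and proper, with $\min\Phi=0$, let $\e(t)\to0$, and
let $(x,v)$ be a trajectory of \eqref{sys}. Assume one of the following
conditions.
\begin{itemize}
\item[$(\mathcal L_1)$] $\lambda$ is positive and locally absolutely continuous,
$\int_0^{+\infty}\e/\lambda=+\infty$, and $\lambda+\dot\lambda\ge\theta\e$ for
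some $\theta>0$.
\item[$(\mathcal L_2)$] $(\mathcal E)$ holds, $\lambda$ is measurable and
bounded, $\int_0^{+\infty}\e/\lambda=+\infty$, and
$\lambda\ge\rho/\omega(\rho)^2$ for some Dini modulus $\omega$.
\item[$(\mathcal L_3)$] $(\mathcal E)$ holds, $\dot\e/\e\to0$, $\lambda\ge0$ is
measurable, and
\[
\limsup_{t\to+\infty}\frac{\lambda(t)|\dot\e(t)|}{\e(t)^2}<4 .
\]
If $\dim\Hi<+\infty$ and $\lambda$ is bounded, $4$ may be replaced by $+\infty$.
\end{itemize}
Then $x(t)$ converges strongly to $x^*=\mathrm{proj}_{\argmin\Phi}\,0$ as
$t\to+\infty$. Moreover:
\begin{enumerate}
\item[(i)] under $(\mathcal L_2)$, $\|v(t)\|=O(\bar\e(t))$ and
$\Phi(x(t))=o(\bar\e(t))$;
\item[(ii)] under $(\mathcal L_3)$, $v(t)/\e(t)\to-x^*$ strongly and
$\Phi(x(t))=o(\e(t))$.
\end{enumerate}
\end{thm}

The first case is a direct combination of the techniques of \cite{AS} and
\cite{CPS}. We include it because it requires no monotonicity of $\e$. The
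substance of the theorem lies in the other two cases.

\begin{proof}
\textbf{Case $(\mathcal L_1)$.} We may suppose $\theta\le1$. By \eqref{anchor},
the function $E=\frac12h^2+D/\lambda$ satisfies
\[
\dot E\le\frac\e\lambda\Big(\mu(\e)-\frac{h^2}2\Big)
-\frac{\lambda+\dot\lambda}{\lambda^2}D\le\frac\e\lambda\big(\mu(\e)-\theta E\big).
\]
Lemma \ref{gron} gives $E\to0$, and hence $h\to0$.

\medskip
\textbf{Case $(\mathcal L_2)$.} We treat $\dot v/\lambda$ as a perturbation in
\eqref{anchor}. Since $x$ is not yet known to be bounded, we fix $T\ge1$ and keep
track of $H=1+\max_{[0,T]}h$. The letters $K,K_0,K_1$ denote positive constants
independent of $T$. Note that $\lambda$ is locally bounded away from zero.

\emph{Step 1: decay of $N$.} By \eqref{res},
$F\le\|v\|h+\frac12N\|x\|\le KHN$ on $[0,T]$. We also have
$\e(t/2)\le\bar\e(t/2)\le2\bar\e(t)$. For $1\le t\le T$, the monotonicity of $N$
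and \eqref{L2} give
\[
\frac t2N(t)^2\le2\int_{t/2}^t\|w\|^2+m_1^2\,t\,\e(t/2)^2
\le KHN(t/2)+Kt\,\bar\e(t)^2 .
\]
Let $S=\max_{[0,T]}N/\bar\e$. Divide by $t\bar\e(t)^2$, and use
$N(t/2)\le2S\bar\e(t)$ and $t\bar\e(t)\ge\bar\e(1)$. Since $N/\bar\e$ is bounded
on $[0,1]$, we obtain $S^2\le K(HS+1)$, so that $S\le KH$. Furthermore
$\e+\|w\|\le N\le m_1(\e+\|w\|)$. Thus, with $L=K_0H$ for a suitable $K_0$,
\begin{equation}\label{compare}
F\le LN,\qquad \rho\le N\le L\rho\qquad\text{on }[0,T].
\end{equation}

\emph{Step 2: estimate of $\dot v/\lambda$.} Put $\chi(r)=\omega(r)/r$ and
$\Omega(r)=\int_0^r\chi$. Then $\omega(r)\le\Omega(r)\to0$ as $r\to0$. The lower
bound on $\lambda$ gives
\begin{equation}\label{low}
\frac1\lambda\le\chi(\rho)\omega(\rho)\le\chi(\rho)\omega(N).
\end{equation}
From $\|\dot v\|^2\le Q\le N|\dot N|$ and Young's inequality,
\[
\frac{\|\dot v\|}{\lambda}\le\chi(\rho)|\dot N|+\frac{N}{4\chi(\rho)\lambda^2}
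\le\chi(\rho)|\dot N|+\omega(N)\frac{N}{4\lambda}.
\]
By \eqref{PQ} and \eqref{diss},
\[
N^2\le2\|w\|^2+2m_1^2\e^2\le2\lambda|\dot F|+2N|\dot N|+2m_1\e N .
\]
We divide this by $4\lambda N$, insert it in the preceding inequality, and use
\eqref{low} once more. We find
\begin{equation}\label{pert}
\frac{\|\dot v\|}{\lambda}\le g+m_1\omega(N)\frac\e\lambda,\qquad
g:=\big(1+\omega(N(0))^2\big)\chi(\rho)|\dot N|+\chi(N)|\dot F| .
\end{equation}
On $[0,T]$, \eqref{compare} gives $\chi(\rho)\le\chi(N/L)$, and
$\chi(N)\le\chi(F/L)$ as long as $F>0$. If $F$ vanishes, it remains zero. Since
$N$ and $F$ are monotone, a change of variable yields
\begin{equation}\label{sub}
\int_0^Tg\le KL\,\Omega\big(N(0)/L\big)+L\,\Omega\big(F(0)/L\big)
\le K_1H\,\Omega(K_1/H).
\end{equation}

\emph{Step 3: conclusion.} In \eqref{anchor} we use $D\ge0$,
$|\dot D|\le\|\dot v\|h$, \eqref{pert}, and
$m_1\omega(N)h\le\frac14h^2+m_1^2\omega(N)^2$. This gives
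\begin{equation}\label{final}
\frac{d}{dt}\frac{h^2}2\le\frac\e\lambda\Big(\nu-\frac{h^2}4\Big)+gh,
\qquad \nu:=\mu(\e)+m_1^2\omega(N)^2 .
\end{equation}
By Lemma \ref{energy}, $\nu$ is bounded and tends to zero. Where
$h^2>4\sup\nu$, we have $\dot h\le g$. Therefore
$H\le K+K_1H\,\Omega(K_1/H)$. Since $\Omega(K_1/H)\to0$ as $H\to+\infty$, the
number $H$ is bounded independently of $T$. So $h$ is bounded, and $g$ is
integrable on $\R_+$ by \eqref{sub}. Lemma \ref{gron}, applied to \eqref{final},
gives $h\to0$. Finally $\|v\|\le N=O(\bar\e)$ by \eqref{compare}, and
$\Phi(x)\le\|v\|h=o(\bar\e)$.

\medskip
\textbf{Case $(\mathcal L_3)$.} Put $\kappa=-\dot\e/\e$, $z=w/\e$ and
$\varphi=\Phi(x)/\e$. Then $0\le\kappa\to0$, and
$\int_0^{+\infty}\kappa=+\infty$ because $\e\to0$. Choose $\ell>0$ such that
$\lambda\kappa\le\ell\e$ for large $t$. Except in the finite-dimensional
variant, we take $\ell<4$.

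\emph{Step 1: there exists $\beta<1/\ell$ such that}
\begin{equation}\label{quarter}
\varphi\le\beta\|z\|^2+o(1)\qquad\text{as }t\to+\infty .
\end{equation}
The inequality $\Phi(x)\le\ip{v}{x-x^*}$, with $v=\e(z-x)$, gives
\begin{equation}\label{phi}
\varphi+\ip{x^*}{x-x^*}\le\|z\|h-h^2 .
\end{equation}
Fix $\zeta\in\,]0,1[$, and apply \eqref{tik} with $y=x^*+\zeta(x-x^*)$ and
$\eta=\e/\zeta$. Since $\Phi(y)\le\zeta\Phi(x)$, we get
\[
-\ip{x^*}{x-x^*}\le\zeta\varphi+\frac\zeta2h^2+\frac1\zeta\mu(\e/\zeta).
\]
Adding the last two inequalities,
\[
(1-\zeta)\varphi\le\|z\|h-(1-\zeta)h^2+o(1)\le\frac{\|z\|^2}{4(1-\zeta)}+o(1).
\]
Thus \eqref{quarter} holds for every $\beta>1/4$, which suffices when $\ell<4$.

Now let $\dim\Hi<+\infty$ and let $\lambda$ be bounded, so that $v\to0$ by
Lemma \ref{energy}. We claim that $\dist(x,C)=o(1+\|x\|)$. By compactness, it is
enough to check this along two kinds of sequences $t_n\to+\infty$. If $x(t_n)$
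converges, its limit lies in $C$, because the graph of $\partial\Phi$ is closed.
Suppose instead that $h(t_n)\to+\infty$ and $d_n:=(x(t_n)-x^*)/h(t_n)\to d$. For
each $r>0$ and large $n$,
\[
\Phi(x^*+rd_n)\le r\,\Phi(x(t_n))/h(t_n)\le r\|v(t_n)\|\to0 .
\]
Hence $x^*+\R_+d\subset C$, and $\dist(x(t_n),C)\le h(t_n)\|d_n-d\|$. This
proves the claim. By \eqref{res}, $\|v\|/\e$ and $\|x\|$ are at most
$\|z\|+m_1$. So
$\varphi\le\e^{-1}\|v\|\dist(x,C)=o(1+\|z\|^2)$, and \eqref{quarter} holds for
every $\beta>0$.

\emph{Step 2: a Lyapunov function.} Let $G=\varphi+\frac12(\|x\|^2-m^2)$. By
\eqref{tik} and \eqref{phi},
\begin{equation}\label{G}
-\mu(\e)\le G\le\|z\|h-\tfrac12h^2\le\tfrac12\|z\|^2 .
\end{equation}
By \eqref{chain} and \eqref{diss},
\[
\dot G=-\frac P\e+\kappa\varphi,\qquad
\frac{d}{dt}\frac{\|z\|^2}2\le-\frac{Q}{\e^2}+\kappa\big(\|z\|^2+m\|z\|\big).
\]
Set $a=\frac13(1/\ell-\beta)>0$, fix $0<\delta\le\min\{a,1\}$, and let
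$E=G+\frac\delta2\|z\|^2$. Then $E\le\|z\|^2$. For large $t$ we have
$\lambda\kappa\le\ell\e$ and $\kappa\le\ell\delta$, so \eqref{PQ} gives
\[
\kappa\|z\|^2=\frac{\kappa(\lambda P+Q)}{\e^2}
\le\ell\Big(\frac P\e+\delta\frac{Q}{\e^2}\Big).
\]
Together with \eqref{quarter}, this yields
\[
\dot E\le\kappa\big(-2a\|z\|^2+\delta m\|z\|+o(1)\big)
\le\kappa\Big(-aE+\frac{\delta^2m^2}{4a}+o(1)\Big).
\]
By Lemma \ref{gron}, $\limsup E\le\delta^2m^2/(4a^2)$. The lower bound in
\eqref{G} then gives $\limsup\|z\|^2\le\delta m^2/(2a^2)$. Since $\delta$ is
arbitrarily small, $z\to0$. By \eqref{res}, $x-x_\e\to0$ and $v/\e+x_\e\to0$.
Hence $x\to x^*$, $v/\e\to-x^*$, and $\Phi(x)\le\|v\|h=o(\e)$.
\end{proof}

\noindent\textbf{Examples.} Let $\theta>0$ and $0\le\gamma<1$. With
$\omega(r)=\theta^{-1/2}r^{(1-\gamma)/2}$, the lower bound in $(\mathcal L_2)$
follows from either of the conditions
\[
\lambda\ge\theta\,\bar\e^{\,\gamma}\quad\text{(open loop)},\qquad
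\lambda\ge\theta\,(\e+\|v+\e x\|)^\gamma\quad\text{(closed loop)}.
\]
The case $\gamma=0$ already contains \cite[Theorem 3.2]{Ab}, with strong
convergence. A modulus equal to $|\log r|^{-b}$ near zero, with $b>1$, allows
$\lambda$ to go down to $\rho|\log\rho|^{2b}$. If $\e(t)=(1+t)^{-b}$ with
$0<b<1$, then $(\mathcal L_3)$ holds for every bounded measurable $\lambda\ge0$.
Finally, the condition $\int_0^{+\infty}\e/\lambda=+\infty$ cannot be omitted:
for $\Phi=0$ the solution is $x(t)=x_0\exp(-\int_0^t\e/\lambda)$.

\subsection{Open-loop and closed-loop parameters}
We return to the controls $\e$ considered in \cite{Ab}.

\begin{cor}\label{loop}
Assume $(\Hi_2)$. Every trajectory of \eqref{sys} satisfies $x(t)\to x^*$ and
$v(t)\to0$ strongly in each of the following cases.
\begin{enumerate}
\item[i)] $\lambda$ is bounded and measurable, and one of the conditions
\eqref{three} holds. This includes every bounded $\lambda$ which has a limit at
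infinity.
\item[ii)] $\lambda(t)=\alpha(\|\dot x(t)\|)$ or $\lambda(t)=\alpha(\|v(t)\|)$,
where $\alpha:\R_+\to\R_+$ is continuous, nondecreasing, and positive on
$]0,+\infty[$.
\end{enumerate}
\end{cor}

\begin{proof}
i) Lemma \ref{energy} gives $v\to0$. If $\liminf\lambda>0$, then
$(\mathcal L_2)$ holds after a shift of the time origin. In the other two cases
$(\mathcal L_3)$ holds, since $|\dot\e|\le k\e^2$.

ii) By Lemma \ref{energy}, $\|v\|$ and $\lambda\|\dot x\|$ are at most
$N\le N(0)$. The function $r\mapsto r\alpha(r)$ is an increasing homeomorphism
of $\R_+$. So, for either feedback, the argument of $\alpha$ is bounded, and
$\lambda$ is bounded. Then $N\to0$, so the argument of $\alpha$ tends to zero,
and $\lambda(t)\to\alpha(0)$. Item i) applies.
\end{proof}

\section{Limits of the viscosity selection principle}

The next theorem shows that neither $(\mathcal L_2)$ nor $(\mathcal L_3)$ extends
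to its limiting case.

\begin{thm}\label{sharp}
Let $\dim\Hi=+\infty$, let $c>0$, $\e(t)=c/t$, and $\Lambda\ge4c$. For each of
the following statements there exist $t_0>0$, a convex Lipschitz continuous
function $\Phi$ with $x^*=0$, a piecewise constant function
$\lambda:[t_0,+\infty[\to\,]0,\Lambda]$, and a trajectory of \eqref{sys} on
$[t_0,+\infty[$ which satisfy it:
\begin{enumerate}
\item[(I)] $\|x(t)\|\to1$;
\item[(II)] if $\Lambda>4c$: $\|x(t)\|\to1$, and
$\lambda\ge\theta(\e+\|v+\e x\|)$ for some $\theta>0$;
\item[(III)] if $\Lambda>4c$: $\|x(t)\|\to+\infty$.
\end{enumerate}
\end{thm}

By (I), equality cannot be allowed in $(\mathcal L_3)$. By (II), the exponent
$\gamma=1$ cannot be allowed in $(\mathcal L_2)$. With Corollary \ref{loop}, we
obtain a complete answer for $\e(t)=c/t$ in infinite dimension. \emph{Strong
convergence to $x^*$ holds for all $\Phi$, all initial times, and all measurable
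$\lambda$ with values in a given interval $[\lambda_0,\Lambda]\subset\R_+$, if
and only if $\lambda_0>0$ or $\Lambda<4c$.}

As in Baillon's example \cite{Ba}, adapted in \cite{AB} to the case $\e=0$, our
trajectory keeps turning towards new directions. Here it must also resist the
Tikhonov term. We first define a smooth reference curve. We then follow it by
switching rapidly between two values of $\lambda$, in the manner of a chattering
control. The function $\Phi$ comes last, as a supremum of affine functions, as in
Rockafellar's integration of cyclically monotone relations \cite{Ro}.

\subsection{A reference curve}
System \eqref{sys} is invariant under multiplication of $(\Phi,v,\lambda,\e)$ by
a positive constant. It is therefore enough to take $\Lambda=1$, with $c=1/4$ in
case (I), and with values $c<1/4$ arbitrarily close to $1/4$ in the other cases.
We may also take $\Hi=L^2(\R)$. In general, one embeds this space isometrically
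in $\Hi$ and composes $\Phi$ with the orthogonal projection.

We use the variable $s=\log t\ge\log t_0$, where $t_0$ is an integer. A prime
denotes $d/ds$. The parameters are as follows.
\[
\begin{array}{c|c|c|c|c}
 & M(s) & c & R(s) & r=R'/R\\ \hline
\text{(I)} & s & 1/4 & e^{1/s} & -M^{-2}\\
\text{(II)} & \text{constant} & 1/4-2M^{-2} & 1 & 0\\
\text{(III)} & \text{constant} & 1/4-2M^{-2} & e^{s/M^2} & M^{-2}
\end{array}
\]
In cases (II) and (III) we choose $t_0\ge e^M$. In all cases, therefore,
\begin{equation}\label{param}
t\ge e^{M},\qquad |r|\le M^{-2},\qquad
\tfrac32r+2c-\tfrac12\le-\tfrac32M^{-2}.
\end{equation}
The constants implied by $O(\cdot)$ and $\asymp$ below are absolute. All
assertions hold once $M(\log t_0)$ exceeds an absolute constant.

For $a\in\R$, let $u(a)\in L^2(\R)$ be the function
$y\mapsto(2/\pi)^{1/4}e^{-(y-a)^2}$, and let $u_1=du/da$. Then
\[
\ip{u(a)}{u(b)}=e^{-(a-b)^2/2},\qquad
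\ip{u_1(a)}{u(b)}=(b-a)e^{-(a-b)^2/2},\qquad \|u_1(a)\|=1 .
\]
Let $\sigma$ be a primitive of $M$, and put $\psi=(1-r)/M$ and
$\xi=\sigma+\psi$. Note that $\psi'=O(M^{-2})$ and $\psi''=O(1)$. Define
\begin{gather*}
X=R\,u(\xi),\qquad Y=R\,u(\sigma),\qquad Z=X+Y,\qquad V=ce^{-s}Y,\\
p=\frac{Y'-Y}{M},\qquad q=\frac{X'+cZ}{M}.
\end{gather*}
The pair $(X,V)$ is the reference curve for $(x,v)$. It satisfies
$V+\e X=\e Z$ and $V'=\e Mp$.

Errors are measured in the weighted norms
\[
\|f\|_s=R(s)^{-1}\big\|e^{|\,\cdot\,-\sigma(s)|}f\big\|_{L^2},
\]
and $O_s(a)$ denotes a vector $f$ with $\|f\|_s=O(a)$. The norms $\|\cdot\|_s$
and $\|\cdot\|_{\tilde s}$ are uniformly equivalent when
$|s-\tilde s|\le1/M(s)$. For all $s,\tilde s$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{weight}
|\ip{f}{\tilde f}|\le
R(s)R(\tilde s)e^{-|\sigma(s)-\sigma(\tilde s)|}\|f\|_s\|\tilde f\|_{\tilde s}
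\le R(s)^2e^{-3|s-\tilde s|}\|f\|_s\|\tilde f\|_{\tilde s}.
\end{equation}
For $j\le2$, the $j$-th derivatives of $X$ and $Y$ are $O_s(M^j)$. Hence $p$,
$q$, $Z$ are $O_s(1)$, and their first derivatives are $O_s(M)$.

\begin{lem}\label{curve}
a) The numbers $\ip pq$, $\ip{p}{-Z}$, $\ip{-Z}{q}$ and $\ip{Z}{Z}$ are all at
least $R^2M^{-3}$.

b) We have $\ip{V(s)}{X(s)}\asymp R(s)^2e^{-s}$ and, for all $s,\tilde s$,
\[
\ip{V(\tilde s)}{X(s)}=\ip{V(s)}{X(s)}\,e^{-I(s,\tilde s)},\qquad
I(s,\tilde s):=\int_s^{\tilde s}M(a)\big(\xi(a)-\xi(s)\big)\,da
\ge\frac{(s-\tilde s)^2}{2}.
\]
\end{lem}

\begin{proof}
a) Put $E=e^{-\psi^2/2}$. Then $\|Z\|^2=2R^2(1+E)$. Both $p$ and $q$ are equal
to $Ru_1(\sigma)+O_s(1/M)$, so $\ip pq=R^2(1+O(1/M))$. Next,
\[
\ip{Y'-Y}{X}=R^2E(r-1+M\psi)=0,\qquad \ip{Y'-Y}{Y}=R^2(r-1),
\]
so $\ip{p}{-Z}=R^2(1-r)/M$. Finally,
\[
M\ip{q}{Z}=R^2(1+E)\Big[r+2c-\xi'\psi\,\frac{E}{1+E}\Big].
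\]
Here $\xi'\psi=1-r+O(M^{-3})$ and
$\frac{E}{1+E}=\frac12-\frac18M^{-2}+O(M^{-4})$. The bracket is thus equal to
$\frac32r+2c-\frac12+\frac18M^{-2}+O(M^{-3})$, which is at most $-M^{-2}$ by
\eqref{param}.

b) We have $\ip{V(\tilde s)}{X(s)}
=ce^{-\tilde s}R(\tilde s)R(s)e^{-(\xi(s)-\sigma(\tilde s))^2/2}$. The
logarithmic derivative of this expression with respect to $\tilde s$ is
\[
-1+r(\tilde s)+M(\tilde s)\big(\xi(s)-\sigma(\tilde s)\big)
=M(\tilde s)\big(\xi(s)-\xi(\tilde s)\big).
\]
This gives the formula. The lower bound on $I$ follows from $M\ge1$ and
$\xi'\ge1$.
\end{proof}

\subsection{Construction of the trajectory and of the potential}
For an integer $n\ge t_0$, a subscript $n$ indicates evaluation at $s=\log n$.
This also applies to the notation $\|\cdot\|_n$ and $O_n$.

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: a solution of \eqref{sys-b}.} We define $x$, $v$, $\lambda$
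successively on the intervals $[n,n+1]$, in such a way that
\begin{equation}\label{induc}
v(n)=V_n,\qquad
\Big\|X_n-x(n)-\frac{M_n}{n}q_n\Big\|_n\le\frac{1}{nM_n^{3}} .
\end{equation}
For $n=t_0$, choose $x(n)$ and $v(n)$ satisfying \eqref{induc}. Suppose that
\eqref{induc} holds at $n$, write $M=M_n$, and put $\tau=M^{-4}/n$.

On $[n,n+\tau]$, take $\lambda=M^{-9}/n$. Let $x$ be affine, with
$x(n+\tau)=X_n$, and let $v$ be determined by the linear equation
\eqref{sys-b}. Then $x-X_n=O_n(M/n)$ and $\lambda\dot x=O_n(M^{-4}/n)$. Since
$v(n)$ and $\lambda\dot x+\e x$ are $O_n(1/n)$, we get $v-V_n=O_n(\tau/n)$.
Using \eqref{induc}, \eqref{sys-b} and $n\ge e^M$, we obtain
\begin{equation}\label{fast}
\dot v=\frac cn\big(-Z_n+O_n(M^{-4})\big),\qquad
\dot x=M^5\big(q_n+O_n(M^{-4})\big).
\end{equation}

On $[n+\tau,n+1]$, take $\lambda=1$. Let $v$ be affine, with $v(n+1)=V_{n+1}$,
and let $x$ be determined by \eqref{sys-b}. Taylor's formula gives
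$V_{n+1}-V_n=cMn^{-2}p_n+O_n(M^2/n^3)$. So $\dot v$ and $v-V_n$ are
$O_n(M/n^2)$, and $x-X_n=O_n(1/n)$. More precisely,
\begin{equation}\label{slow}
\dot v=\frac{cM}{n^2}\big(p_n+O_n(M^{-4})\big),\qquad
\dot x=\frac cn\big(-Z_n+O_n(M/n)\big).
\end{equation}
It follows that
\[
X_{n+1}-x(n+1)=\frac1n(X'_n+cZ_n)+O_n(M^2/n^2)
=\frac{M_{n+1}}{n+1}q_{n+1}+O_n(M^2/n^2).
\]
As $n\ge e^M$ and $M$ is large, \eqref{induc} holds at $n+1$.

We have obtained locally Lipschitz functions $x,v$ which satisfy \eqref{sys-b}
and, with $s=\log t$,
\begin{equation}\label{track}
x(t)=X(s)+O_s(M/t),\qquad v(t)=V(s)+O_s(M/t^2).
\end{equation}

\emph{Step 2: a family of affine functions.} By the estimates of Step 1,
\[
\int_n^{n+1}\ip{\dot v}{x-X_n}=O(R_n^2M_n/n^3),\qquad
\int_n^{n+1}|\ip{\dot v}{x}|=O(R_n^2M_n/n^2).
\]
Since $I(\log n,\log(n+1))\asymp M_n^2/n^2$, Lemma \ref{curve} b) gives
$\ip{V_n-V_{n+1}}{X_n}\asymp R_n^2M_n^2/n^3$. As $M_n$ is large, we deduce that
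\[
-\int_n^{n+1}\ip{\dot v}{x}\asymp R_n^2M_n^2/n^3 .
\]
We have $|(\log RM)'|\le1/2$, so
$\sum_{j\ge n}R_j^2M_j^2/j^3\asymp R_n^2M_n^2/n^2$. The integral over a part of
$[n,n+1]$ is smaller than this by a factor $O(1/M_n)$. Consequently
\begin{equation}\label{D}
D(t):=-\int_t^{+\infty}\ip{\dot v}{x}\ \asymp\ R^2M^2/t^2 .
\end{equation}
In particular $D(t)>0$ and $D(t)\to0$. We set
\[
A_t(y)=\ip{v(t)}{y}-D(t),\qquad \Phi(y)=\sup_{t\ge t_0}A_t(y).
\]
By \eqref{track}, $v$ is bounded and tends to zero. Hence $\Phi$ is convex,
Lipschitz continuous and nonnegative, and $\Phi(0)=0$. Thus $x^*=0$.

\emph{Step 3: the inclusion \eqref{sys-a}.} It suffices to show that the
supremum which defines $\Phi(x(t))$ is attained by $A_t$. This means that, for
all $t,\tilde t\ge t_0$,
\[
B:=A_t(x(t))-A_{\tilde t}(x(t))
=\ip{v(t)-v(\tilde t)}{x(t)}-D(t)+D(\tilde t)\ge0 .
\]
Write $s=\log t$, $\tilde s=\log\tilde t$, $M=M(s)$ and $R=R(s)$.

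Suppose first that $|s-\tilde s|\le M^{-5}$. By \eqref{fast}, \eqref{slow}, and
the bounds on $p'$, $q'$, $Z'$, the following holds at almost every time between
$\tilde t$ and $t$:
\begin{itemize}
\item $\dot v$ is a positive multiple of $p(s)+O_s(M^{-4})$ or of
$-Z(s)+O_s(M^{-4})$;
\item $\dot x$ is a positive multiple of $q(s)+O_s(M^{-4})$ or of
$-Z(s)+O_s(M^{-4})$.
\end{itemize}
By Lemma \ref{curve} a), $\ip{\dot v(a)}{\dot x(b)}\ge0$ for almost all $a,b$
between $\tilde t$ and $t$. Since $\dot D=\ip{\dot v}{x}$, we obtain, whatever
the order of $t$ and $\tilde t$,
\[
B=\int_{\tilde t}^t\ip{\dot v(a)}{x(t)-x(a)}\,da
=\int_{\tilde t}^t\int_a^t\ip{\dot v(a)}{\dot x(b)}\,db\,da\ge0 .
\]

Suppose now that $|s-\tilde s|>M^{-5}$. For every $\tilde t$, including
$\tilde t=t$, we have $M(\tilde s)\le Me^{|s-\tilde s|}$ and
$1/\tilde t\le e^{|s-\tilde s|}/t$. So \eqref{weight} and \eqref{track} give
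\[
\ip{v(\tilde t)}{x(t)}-\ip{V(\tilde s)}{X(s)}
=O\Big(R^2e^{-3|s-\tilde s|}\Big(\frac{M(\tilde s)}{\tilde t^{\,2}}
+\frac{M}{t\tilde t}\Big)\Big)=O(R^2M/t^2).
\]
By Lemma \ref{curve} b), \eqref{D}, and $D(\tilde t)>0$,
\[
B\ge\ip{V(s)}{X(s)}\big(1-e^{-M^{-10}/2}\big)-O(R^2M^2/t^2).
\]
The first term is $\asymp R^2M^{-10}/t$, and $t\ge e^M$. Hence $B>0$, and
$(x,v)$ is a trajectory of \eqref{sys}.

\emph{Step 4: conclusion.} By \eqref{track}, $\|x(t)\|/R(\log t)\to1$. So
$\|x(t)\|\to1$ in cases (I) and (II), and $\|x(t)\|\to+\infty$ in case (III). In
case (II) we also have $\e+\|v+\e x\|=O(1/t)$, while $\lambda(t)\ge M^{-9}/t$
with $M$ constant.
\end{proof}

\section{Perspective}

The following questions are left open.
\begin{enumerate}
\item Does a trajectory exist for every closed convex proper $\Phi$ when
$\lambda$ is only measurable and bounded away from zero? Theorem \ref{exist}
requires some regularity of either $\lambda$ or $\Phi$.
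\item Theorems \ref{main} and \ref{sharp} determine the critical lower bound on
$\lambda$ up to a logarithmic factor. Is the Dini condition in $(\mathcal L_2)$
the exact one?
\item Can the function $\Phi$ in Theorem \ref{sharp} be chosen with a Lipschitz
continuous gradient?
\item Does the constant $4$ have a counterpart for Levenberg--Marquardt
algorithms with an adaptive parameter and a Tikhonov term?
\end{enumerate}

\end{document}
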